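# Direction control of bilinear systems in $\mathbb R^3$: a finite necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilinear systems in $\mathbb R^3$ whose control set is an open convex polyhedron, bounded or not, with $N$ generators. The projected system on the two-sphere is controllable if and only if it satisfies the LARC and has two non-triangular chronological products of at most $18(N+2)^3$ exponentials, one with two eigenvalues of largest modulus and one with two eigenvalues of smallest modulus. No genericity is assumed. For large $N$, at least $N/4$ exponentials may be needed. Controllability of these systems is not a semialgebraic property, but for algebraic data it is decidable if Schanuel's conjecture holds.

## Introduction and Statement of Results

A bilinear control system in $\mathbb R^n$ has the form
$$\dot x=A(u)x,\qquad A(u)=B_0+u^1B_1+\dots+u^dB_d,\qquad u\in U\subset\mathbb R^d .\tag{$\Sigma$}$$
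The direction $q=x/|x|$ of a non-zero solution obeys the **projected system**
$$\dot q=A(u)q-(A(u)q,q)\,q .\tag{$\Sigma^{pr}$}$$
This system is **controllable** if piecewise constant controls can steer any point of the sphere to any other. Such a control acts through a **chronological product**
$$g=e^{t_mA(v_m)}\cdots e^{t_1A(v_1)},\qquad t_j>0,\quad v_j\in U,\tag{1}$$
of **length** $m$. We call the product **triangular** if the matrices $A(v_j)$ are simultaneously triangularizable over $\mathbb R$.

For $n=2$, one input, and under the Lie algebra rank condition (LARC), controllability of directions is detected by a single matrix $A(u)$ with non-real eigenvalues; see [BGRS]. For $n=3$, Choque and Marenich [CM, Theorems A–C] gave sufficient conditions in terms of finitely many matrices $A(u_k)$ in general position. Their Theorem C asks for two matrices with complex eigenvalues, the complex pair being dominant in one and dominated in the other. They also require two independent control vectors at each point. This excludes every single-input system, as one sees at a real eigenvector of $B_1$. Other sufficient conditions are found in [JK] and, for skew-symmetric matrices, in [CCP].

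A necessary and sufficient condition was obtained by Castelani, Cossich, Santana and Viscovini [CCSV], continuing [RSS]. A system generating $\mathfrak{sl}(n,\mathbb R)$ is controllable exactly when no exterior power $\Lambda^k\mathbb R^n$, $0<k<n$, contains an invariant convex cone. This condition ranges over the infinite-dimensional family of all cones.

Our goal is a necessary and sufficient condition for $n=3$ in which only a bounded number of real parameters is unknown. Let $U$ be the non-empty interior of a convex polyhedron generated by $N$ points and rays. This includes intervals, boxes, orthants and $\mathbb R^d$. Order eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge|\lambda_3|$. Theorem A states:

> *$\Sigma^{pr}$ is controllable if and only if it satisfies the LARC and there are non-triangular chronological products $g,h$ of length at most $18(N+2)^3$ with $|\lambda_1(g)|=|\lambda_2(g)|$ and $|\lambda_2(h)|=|\lambda_3(h)|$.*

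The bound does not depend on the matrices. Theorem C of [CM] is contained in the case of length one. Our Theorem B shows that the bound must grow at least linearly with $N$, already for four inputs. We do not know the exact order of growth. Our Theorem C deduces that, for fixed $N$, the controllable systems form a set definable in an o-minimal structure, and that controllability is decidable for algebraic data under Schanuel's conjecture. It also shows that polynomial inequalities cannot describe this set.

The proof starts from the cone criterion of [CCSV]. We weaken a controllable system until an invariant cone appears, and study the trajectories on its boundary. The resulting alternative between a heteroclinic connection and a degenerate periodic product is modelled on Avila, Bochi and Yoccoz [ABY, Theorem 4.1]. They treat discrete products in $SL(2,\mathbb R)$, with length bounds depending on the hyperbolic component. We count switchings by Khovanskii's Rolle argument [K], applied to the field of limiting directions [D]. The extraction of bounded solutions follows an idea from the theory of dichotomies [SS]. For the role of periodic controls in the different problem of stability in $\mathbb R^3$, see [BM].

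## 1. Bilinear control systems in $\mathbb R^3$ and invariant cones

Let $U$ be the interior of $\operatorname{co}\{u_1,\dots,u_r\}+\operatorname{cone}\{u_{r+1},\dots,u_N\}$. Put $A_k=A(u_k)$ for $k\le r$ and $A_k=A(u_k)-B_0$ for $k>r$.

For any tuple $\mathcal A=(A_1,\dots,A_N)$ of real $3\times3$ matrices, write
$$W=\Big\{\sum c_kA_k:c_k\ge0\Big\},\qquad W^\circ=\Big\{\sum c_kA_k:c_k>0\Big\}.$$
A **word** of length $m\geq 0$ is a product $e^{X_m}\cdots e^{X_1}$ with **letters** $X_j\in W$. For the tuple above, $W^\circ=\{tA(u):t>0,\ u\in U\}$. So chronological products are the non-empty words with letters in $W^\circ$, and we take this as their definition for an arbitrary tuple. A matrix is **proximal** if $|\lambda_1|>|\lambda_2|$.

A **cone** is always closed, convex and pointed, with non-empty interior. Its dual $K^*$ consists of the row vectors non-negative on $K$. A **boundary flag** is a pair of non-zero elements $x\in K$, $p\in K^*$ with $px=0$. A cone is **invariant** for a set of matrices if $e^{tA}K\subset K$ for each of them and all $t\ge0$. We use the following standard facts.

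* $K$ is invariant for $\mathcal A$ if and only if $pA_kx\ge0$ for all $k$ and all boundary flags [SV]. It is then preserved by every measurable control $A(t)\in\operatorname{co}\mathcal A$. Sequences of such controls have weak-$*$ convergent subsequences, along which the transition matrices converge locally uniformly.
* If $gK\subset K$, the spectral radius of $g$ is an eigenvalue with a left eigenvector in $K^*$. If $g$ maps $K\setminus0$ into $\operatorname{int}K$, then $g$ is proximal [BP, Chapter 1].
* We say that $A$ **has a sink** if it has a simple real eigenvalue $\lambda$ exceeding the real parts of the other two. Then $e^{-\lambda t}e^{tA}\to v(A)w(A)$ as $t\to\infty$, where $v(A),w(A)$ are right and left eigenvectors. If $K$ is invariant for $A$, we may take $v(A)\in K$ and $w(A)\in K^*$.
* Let $\mathcal A$ be **irreducible**, that is, without a common invariant line or plane. Then the images of a non-zero vector or covector under words of length at most $2$ span the space. A non-zero proper closed convex invariant set, stable under positive dilations, is a cone. Hence, by taking Hausdorff limits, an irreducible limit of tuples with invariant cones has an invariant cone.

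The LARC means that the projected fields and their iterated brackets span every tangent plane of $S^2$.

**Lemma 1.** *The projected system defined by a set $\Gamma$ of real $3\times 3$ matrices is controllable if and only if it satisfies the LARC and neither $\Gamma$ nor $-\Gamma$ has an invariant cone.*

*Proof.* Controllability excludes such cones. It also makes the generated group transitive on the sphere, which gives the LARC.

Conversely, we may subtract scalars and assume the matrices traceless. By the LARC, their Lie algebra is irreducible. Up to conjugacy, the irreducible subalgebras of $\mathfrak{sl}(3,\mathbb R)$ are $\mathfrak{so}(2,1)$, $\mathfrak{so}(3)$ and $\mathfrak{sl}(3,\mathbb R)$. The first violates the LARC on the light cone. In the second case the system semigroup $S$ is the whole compact group [JS].

In the third case $S$ is connected and has interior points in $SL(3,\mathbb R)$ [JS]. By [CCSV, Theorem 10], such a semigroup equals $SL(3,\mathbb R)$ unless it preserves a cone in $\mathbb R^3$ or in $\Lambda^2\mathbb R^3$. On the latter space $g$ acts as $(g^{-1})^T$, so the dual of an invariant cone there is invariant for $-\Gamma$. ∎

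Thus $\Sigma^{pr}$ is controllable exactly when the system switching among $A_1,\dots,A_N$ is controllable on the sphere. Adopting a term of [CM], we then call $\mathcal A$ **complete**.

For an arbitrary set $U$, Lemma 1 and a limit of cones show that $\Sigma^{pr}$ is controllable if and only if some finite tuple $(A(u_1),\dots,A(u_N))$ is complete. From now on we work with tuples.

## 2. Controllability conditions

Put $L=18(N+2)^3$. Our conditions are the following.

**DC1. The projected system satisfies the LARC.**

**DC2. Some non-triangular chronological product of length at most $L$ has $|\lambda_1|=|\lambda_2|$.**

**DC3. Some non-triangular chronological product of length at most $L$ has $|\lambda_2|=|\lambda_3|$.**

Inverting products shows that DC3 for $\mathcal A$ is DC2 for $-\mathcal A$.

Let $K$ be invariant. A **boundary trajectory** is a solution of
$$\dot x=A(t)x,\qquad \dot p=-pA(t),\qquad A(t)\in\operatorname{co}\mathcal A,\tag{2}$$
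which is a boundary flag at every time. If a control carries a point of $K\setminus0$ to $\partial K$, pulling back a supporting covector gives a boundary trajectory.

The function $s\mapsto p(t)x(s)$ has a minimum at $s=t$. Hence $p(t)A(t)x(t)=0$ for almost all $t$. Writing $A(t)=\sum c_k(t)A_k$, we get
$$c_k(t)>0\quad\Longrightarrow\quad p(t)A_kx(t)=0.\tag{3}$$

**Lemma 2.** *Under DC1, a non-triangular chronological product maps $K\setminus0$ into $\operatorname{int}K$ for every invariant cone $K$. Consequently DC1–DC3 imply completeness.*

*Proof.* Otherwise the control of this product has a boundary trajectory. By (3), $pA_kx=0$ along it for all $k$.

Suppose that, while a letter $X$ is acting, $Xx$ is not parallel to $x$. Then $x$ projects to a regular arc, and $\ker p$ is spanned by $x$ and $Xx$. All projected fields are tangent to this arc, and hence so are their brackets. This contradicts DC1.

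The transposed matrices also satisfy the LARC, by the list of algebras in Lemma 1. So the same argument applies to $p$. All letters therefore preserve one flag $\mathbb Rx\subset\ker p$, and the product is triangular. This contradiction proves the first claim.

It follows that DC2 excludes invariant cones of $\mathcal A$, and DC3 excludes those of $-\mathcal A$. Apply Lemma 1. ∎

## 3. Dynamics on the boundary of an invariant cone

Let $K$ be invariant for $\mathcal A$. Choose coordinates in which $K$ is the cone over $D\times\{1\}$, where $D\subset\mathbb R^2$ is compact and convex and $0\in\operatorname{int}D$. A matrix $A$ induces a planar field
$$V_A(y)=Hy+b-(cy+a)y,\qquad A=\begin{pmatrix}H&b\\c&a\end{pmatrix}.$$
Write $V_k=V_{A_k}$. The polynomials
$$\alpha_i=\det(y,V_i),\qquad \Delta_{ij}=\det(V_i,V_j)$$
have degrees at most $2$ and $3$. We choose the origin off every curve $\Delta_{ij}=0$ with $\Delta_{ij}\not\equiv0$.

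Let $\phi$ be the polar angle, taken continuously along trajectories. A trajectory makes a **full turn** if $\phi$ changes by $2\pi$.

A boundary flag has the form $x=r(y,1)$, $p=\varrho(-n,n\cdot y)$. Here $r,\varrho>0$, $y\in\partial D$, and $n$ is an outer unit normal at $y$. We have $pAx=-r\varrho\,n\cdot V_A(y)$. So all the fields point weakly inward, and (3) says that only tangent fields are used.

Put $z=(y,n)$ and $\kappa(A,z)=n\cdot DV_A(y)n$. Along a boundary trajectory, (2) gives
$$\dot y=V_A(y),\qquad \dot n=-DV_A(y)^Tn+\kappa n,\qquad \frac d{dt}\log(r\varrho)=-\kappa .\tag{4}$$
The quantities $r\varrho$ and $|x||p|$ are comparable. Thus $\int\kappa\,dt$ measures the decay of $|x||p|$.

At a smooth point of $\partial D$, let $\tau$ be the counterclockwise unit tangent. For a tangent field write $V_k=a_k\tau$ and $\kappa_k=\kappa(A_k,z)$. Let $I(y)$ be the set of $k$ for which $V_k(y)$ is tangent and $a_k>0$.

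**Lemma 3.** *Suppose a boundary trajectory goes from the angle $\phi_0$ to the angle $\phi_1\in(\phi_0,\phi_0+2\pi]$. Let $\gamma$ be the open arc $\phi_0<\phi<\phi_1$ of $\partial D$.*

1. *The arc $\gamma$ is $C^1$, and $I(y)\neq\emptyset$ on it. In the case of a full turn, $\partial D$ is $C^1$ and contains no segment.*
2. *At most $9N^3-6N$ points cut $\gamma$ into open pieces on which $I(y)$, and the signs of $\kappa_i/a_i-\kappa_j/a_j$ for $i,j\in I(y)$, are constant. At each end of a piece, some $V_k$ with $k\in I$ is non-zero.*
3. *A word of length at most $9N^3-3N+1$, whose letters are multiples of the $A_k$, moves the initial point of $\gamma$ along $\gamma$ to its final point.*

*Proof.* **Part 1.** If the trajectory is at a corner, pulling back two independent supporting covectors shows that it was at a corner at all earlier times. There are only countably many corners, so it has been constant. This proves the smoothness claims.

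If the trajectory is in the relative interior of an edge, pushing the edge forward shows that this remains true at all later times. By continuity it stays in the same edge. So a full turn excludes edges.

Suppose $I(\bar y)=\emptyset$ at a point of $\gamma$ with angle $\bar\phi$. Fields tangent at points sufficiently near $\bar y$ are tangent at $\bar y$, where their $\alpha_k$ is non-positive. So (3) gives $\dot\phi\le C|\phi-\bar\phi|$ near $\bar y$. The trajectory then cannot reach $\bar\phi$ from below in finite time, a contradiction.

**Part 2.** Since all fields point weakly inward and $I(y)\ne\emptyset$, on $\gamma$ we have
$$i\in I(y)\iff \alpha_i(y)>0\ \text{ and }\ \Delta_{ik}(y)\ge0\text{ for all }k.\tag{5}$$

Let $E$ consist of the points of $\partial D$ at which some $V_k$ vanishes without vanishing on a neighbourhood in $\partial D$. The zero set of a non-zero $V_k$ consists of at most three points, or of a line and at most one point. Hence $|E|\le3N$. If $y\in\gamma\setminus E$, then
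$$I(y')\subset I(y)\qquad\text{for }y'\in\gamma\text{ near }y.\tag{6}$$

Fix $i<j$ with $\Delta_{ij}\not\equiv0$, and let $F$ be its square-free part. On the curve $F=0$ mark:

* the points where $y\cdot\nabla F=0$, which include the singular points;
* the points on the ray $\phi=\phi_0$;
* the zeros of each of $V_i\cdot\nabla F$, $\alpha_i$ and $\Delta_{ik}$ ($k\ne i,j$) on those irreducible components whose equations do not divide that polynomial.

By Euler's identity, $y\cdot\nabla F$ and $V_i\cdot\nabla F$ have degrees at most $2$ and $3$ modulo $F$. The first is coprime to $F$, because a common irreducible factor would be homogeneous, whereas $F(0)\neq0$. Bézout's theorem bounds the number of marks by
$$6+3+9+6+9(N-2)=9N+6.$$

The rest of the curve consists of open arcs, each a polar graph $|y|=\psi(\phi)$ over a subinterval of $(\phi_0,\phi_0+2\pi)$. At most $2m$ ends of arcs meet at a point of multiplicity $m$. The multiplicities at infinity add up to at most $3$, and $\sum(m-1)\le3$ for a reduced curve of degree at most $3$. So there are at most $9N+12$ arcs. On each of them the listed polynomials have constant sign, possibly zero.

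Suppose an arc $e$ meets $\gamma$ at a point where $i\in I$. By (5), $i\in I$ at all points of $e\cap\gamma$. Write $\gamma$ as $|y|=f(\phi)$. If $V_i\cdot\nabla F\ne0$ on $e$, then $(f-\psi)'$ has the same non-zero sign at all zeros of $f-\psi$. Thus $e\cap\gamma$ is a single point.

Cut $\gamma$ at these single points, at the marks, and at $E$. The number of cuts is at most
$$\binom N2(18N+18)+3N=9N^3-6N.$$

Let $y\in\gamma$ not be a cut, let $i=\min I(y)$, and let $j\in I(y)$. We claim that $\Delta_{ij}=0$ on $\gamma$ near $y$. If $\Delta_{ij}\not\equiv0$, then $y$ lies on an arc $e$ for the pair $i,j$, and $V_i$ is tangent to $e$. All $\Delta_{ik}$ with $k\in I(y)$ vanish at $y$, hence on $e$.

Let $m_k(\phi,\rho)$ be the slope $d\rho/d\phi$ of $V_k$ in polar coordinates. Near $y$, the function $\psi$ solves
$$\rho'=\max_{k\in I(y)}m_k(\phi,\rho).$$
So does $f$, by (6) and because the fields point weakly inward. The right side is locally Lipschitz, so $f=\psi$ near $y$. This proves the claim.

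All $V_k$ with $k\in I(y)$ are therefore parallel on $\gamma$ near $y$, and by (6) one of them is tangent. Hence $I$ is locally constant.

For $i,j\in I$ we have $\partial_n\Delta_{ij}=a_j\kappa_i-a_i\kappa_j$. If $\Delta_{ij}\not\equiv0$, the piece lies in the smooth part of $F=0$, on one irreducible component. There $\partial_n\Delta_{ij}$ vanishes everywhere or nowhere, according as this component is multiple in $\Delta_{ij}$ or not. So the signs are constant.

Finally, if all $V_k$ with $k\in I$ vanished at an end $\bar\phi$ of a piece, we would again have $\dot\phi\le C|\phi-\bar\phi|$ on the piece. It could not then be crossed in finite time.

**Part 3.** Each piece is an integral arc of every $V_k$ with $k\in I$. By Part 2 it is crossed using at most two letters. Two are needed only when its initial point belongs to $E$. ∎

Call $(A,z)$, with $A\in\operatorname{co}\mathcal A$, a **rest pair** if $\dot z=0$ in (4). Equivalently, $Ax=\lambda_xx$ and $pA=\lambda_pp$. In that case
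$$\kappa(A,z)=\lambda_p-\lambda_x.\tag{7}$$

**Lemma 4.** *Consider a boundary trajectory on a half-line with bounded $\phi$, and let $\Omega$ be the closure of $\{z(t)\}$. If $\kappa<0$ at all rest pairs with $z\in\Omega$, there are $c,C>0$ such that $\int_J\kappa\,dt\le C-c|J|$ for every bounded time interval $J$. The same statement holds for $-\kappa$. In particular, there is a rest pair with $z\in\Omega$.*

*Proof.* Write $\dot z=G(A,z)\in\mathbb R^4$. Both $G$ and $\kappa$ are linear in $A$. For $z\in\Omega$, the compact convex set $\{(G(A,z),\kappa(A,z)):A\in\operatorname{co}\mathcal A\}$ misses the ray $\{0\}\times[0,\infty)$. Strict separation gives $\omega\in\mathbb R^4$ with $\kappa+\omega\cdot G<0$ for all $A$. A partition of unity then gives a continuous $\omega$ and $c>0$ with
$$\kappa(A,z)+\omega(z)\cdot G(A,z)\le-c,\qquad z\in\Omega,\quad A\in\operatorname{co}\mathcal A.$$

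The set of all $z$ is bi-Lipschitz to a circle, through the map $(y,n)\mapsto y+n$ onto the boundary of the parallel body of $D$. So $\int\omega\cdot dz$ depends only on the endpoints and the winding of the path, and it is bounded here. Integration proves the estimate.

If there were no rest pair, the estimates for $\kappa$ and $-\kappa$ would both hold, which is impossible. ∎

## 4. Critical subsystems

Call $\mathcal A$ **critical** if it is irreducible, has an invariant cone, and is a limit of $N$-tuples having none. Irreducibility forces $N\ge2$.

Suppose that $\mathcal A$ is critical and $A_1$ has a sink. Choose $p_0=w(A_1)$ non-negative on some invariant cone. Then
$$K=\{x:\ p_0gx\ge0\text{ for all words }g\}\tag{8}$$
is an invariant cone.

**Lemma 5.** *The cone (8) has the following properties.*

1. *There is a boundary trajectory on $(-\infty,0]$ with $|x||p|\le1$.*
2. *For each open $O\subset\mathbb R^2$ meeting $\partial D$, there is a boundary trajectory on $[0,\infty)$ such that $y(0)\in\overline O$ and $|x(t)||p(t)|\le2$ whenever $y(t)\in O$.*

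*Proof.* **Part 1.** Take tuples without invariant cones at distances $\varepsilon_\nu\to0$ from $\mathcal A$. They are eventually irreducible, so each can steer a fixed $x_0\in\operatorname{int}K$ out of $K$. Put
$$d(x)=\min\{px/|x|:\ p\in K^*,\ |p|=1\}.$$
Shift and rescale the escaping solution $x_\nu$ so that $d(x_\nu(t))$ first equals $\sqrt{\varepsilon_\nu}$ at $t=0$, and $|x_\nu(0)|=1$.

Take a minimizing unit covector at $t=0$. Transport it backward using the corresponding control for $\mathcal A$, and call the result $p_\nu(t)$. It stays in $K^*$. For $-T\le t\le0$, wherever $x_\nu$ is defined,
$$\sqrt{\varepsilon_\nu}\,|p_\nu||x_\nu|\le d(x_\nu)|p_\nu||x_\nu|\le p_\nu x_\nu=\sqrt{\varepsilon_\nu}+O_T(\varepsilon_\nu).$$
Since $d(x_0)>0$, the starting times tend to $-\infty$. A subsequential limit is the required trajectory.

**Part 2.** Take a unit vector $x\in\partial K$ lying over $O$. By (8), there are words $g_\nu$ such that the unit covectors $p_\nu=p_0g_\nu/|p_0g_\nu|$ satisfy $p_\nu x\to0$. Solve (2) from $(x,p_\nu)$, using first the control of $g_\nu$ and then $A_1$ forever.

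The solution stays in $K\times K^*$, and $p_\nu(t)x_\nu(t)$ is constant. For each $\nu$, the product $|x_\nu(t)||p_\nu(t)|$ is bounded, since $p_0=w(A_1)$. Among the times with $y_\nu(t)\in O$, choose one at which this product is at least half its supremum over those times. The chosen value is at least $1/2$.

Shift that time to zero, normalize both vectors there, and pass to a subsequential limit. ∎

**Lemma 6.** *A critical $N$-tuple satisfies at least one of the following.*

(a) *Some $A\in\operatorname{co}\mathcal A$ has no sink.*

(b) *We have $w(A^+)\,g\,v(A^-)=0$ for some $A^\pm\in\operatorname{co}\mathcal A$ and some word $g$ of length at most $9N^3$.*

(c) *There are an invariant cone and a non-triangular, non-proximal word of length at most $9N^3$ whose control makes a full turn on the boundary of that cone.*

*Proof.* Assume that (a) fails, and use the cone (8).

**First case: no boundary trajectory makes a full turn.** We prove (b). Define compact sets
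$$Y=\{y\in\partial D:\ (y,1)\parallel v(A)\text{ for some }A\in\operatorname{co}\mathcal A\},$$
$$Y'=\{y\in\partial D:\ w(A)(y,1)=0\text{ for some }A\in\operatorname{co}\mathcal A\}.$$

Along the trajectory of Lemma 5(1), $\int_t^0\kappa$ is bounded above. Lemma 4 gives a rest pair with $\lambda_p\le\lambda_x$. If $\lambda_p$ were the dominant eigenvalue, we would have $p\parallel w(A)$ and $x\parallel v(A)$, contrary to $px=0$. So $pv(A)=0$, and $Y\ne\emptyset$.

At a rest pair with $y\notin Y'$ we have $x\parallel v(A)$. Hence $y\in Y$ and, by (7), $\kappa<0$.

Apply Lemma 5(2) to a neighbourhood $O$ of $Y$. Suppose the closure of $\{y(t)\}$ misses $Y'$. Lemma 4 then gives $|x||p|\to\infty$, so a tail of the trajectory stays outside $O$. The closure of this tail misses $Y\cup Y'$ and carries no rest pair. This contradicts Lemma 4.

Since $O$ is arbitrary, Lemma 3(3) gives words of length at most $9N^3$ which carry points converging to $Y$ to points converging to $Y'$. (For clockwise arcs, reflect the plane.) Pass to a subsequence in which the starting points converge, the sequence of indices is fixed, and each duration converges in $[0,\infty]$.

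Suppose (b) fails. We claim that after $j$ letters the direction converges to that of $hv(A)$, for some $A\in\operatorname{co}\mathcal A$ and some word $h$ of length at most $j$. This is true for $j=0$. A letter with finite limiting duration preserves the claim. A letter $tA_k$ with $t\to\infty$ gives the limit $v(A_k)$, because $w(A_k)hv(A)\ne0$. So the claim holds. But the final limit lies in $Y'$, which is (b).

**Second case: some boundary trajectory makes a full turn.** Now $\partial D$ is $C^1$. Hence every zero of $V_A$ on $\partial D$, with $A\in\operatorname{co}\mathcal A$, gives a rest pair.

No rest pair has $\kappa=0$. Otherwise $\lambda_x=\lambda_p$ would be a multiple eigenvalue, hence not the dominant one, and $w(A)$ would be a second supporting covector at $x$.

Call a word a **loop** if it moves a point once around $\partial D$. Call $\int\kappa\,dt$ its **exponent**. We construct a loop of length at most $9N^3$ and exponent zero.

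A pause at a rest pair adds at most two letters and changes the exponent by any positive multiple of its $\kappa$. So if rest pairs of both signs occur, the loop of Lemma 3(3) can be corrected by one pause.

Suppose next that $\kappa<0$ at all rest pairs, allowing that there are none. Lemma 5(2), with $O=\mathbb R^2$, gives a trajectory with $\int_0^t\kappa\ge-C$. By Lemma 4 its angle is unbounded. Orient the plane so that the angle is unbounded above, and cut $\partial D$ as in Lemma 3. Put
$$\kappa_+(y)=\max_{i\in I(y)}\kappa_i/a_i .$$

On each piece one index $i$ attains the maximum. If $V_i$ vanished at an end, then $\kappa_i/a_i\to-\infty$ there, while by Lemma 3(2) another ratio would stay bounded. So $V_i$ vanishes at neither end. Thus $\kappa_+$ is bounded, and there is a loop with one letter per piece and exponent $\oint\kappa_+\,d\sigma$, where $\sigma$ is arc length.

Every tangent field satisfies $\kappa_k\le a_k\kappa_+$. For $a_k>0$ this is the definition. For $a_k\le0$ and a maximizing $i$, the field of $a_iA_k-a_kA_i$ vanishes at $y$, so $a_i\kappa_k-a_k\kappa_i<0$. By (3),
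$$-C\le\int_0^t\kappa\,dt\le\int_{\sigma(0)}^{\sigma(t)}\kappa_+\,d\sigma .$$
Since $\sigma(t)$ is unbounded above, $\oint\kappa_+\,d\sigma\ge0$. If a rest pair exists, a pause brings the exponent down to zero.

If $\kappa>0$ at all rest pairs, use Lemma 5(1) and $\kappa_-=\min_{i\in I}\kappa_i/a_i$ in the same way, orienting the plane so that $\phi(0)-\phi(t)$ is unbounded above. This gives a loop with exponent $\oint\kappa_-\,d\sigma\le0$. Again a pause corrects it if a rest pair exists.

If there are no rest pairs, both constructions apply. Their orientations agree, since opposite tangent fields would give a rest pair. Use the maximizing indices up to a variable point of $\partial D$, and the minimizing ones after it. For some position of this point the exponent is zero.

Let $g$ be the resulting loop, based at the flag $(x,p)$. By (4), $gx=\lambda x$ and $pg=\lambda p$ with the same $\lambda>0$. Since $px=0$, this eigenvalue is multiple. If the spectral radius were larger than $\lambda$, its left eigenvector in $K^*$ would be a second supporting covector at $x$. So $g$ is not proximal.

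Suppose the letters of $g$ preserve a flag $\mathbb R\xi\subset\Pi$. Along the loop, $x(t)$ lies in $\Pi$ either always or never. It sweeps out all rays of $\partial K$, so $\Pi\cap K=\{0\}$. Thus $\xi\notin K\cup-K$, and some supporting plane contains $\xi$. But $p(t)\xi$ also vanishes either always or never. Then every supporting plane contains $\xi$, which is impossible for a pointed cone. This proves (c). ∎

## 5. Complete subsystems. Necessity of the conditions

The next lemma allows us to dispense with general position. Inequalities between matrices are entrywise.

**Lemma 7.** *Let $\mathcal A$ be irreducible and have no invariant cone. Let $x_*$ and $p_*$ be non-zero, with $p_*x_*=0$. Then $p_*gx_*<0$ for some word $g$ of length at most $9(N+2)^3+6$.*

*Proof.* Put $\ell=9(N+2)^3$ and suppose there is no such word. We shall build a critical $(N+2)$-tuple violating all three alternatives of Lemma 6.

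Choose an invertible matrix $\Xi$ whose first column is $x_*$ and whose other columns are images of $x_*$ under words of length at most $2$. Choose an invertible $P$ in the same way from rows, starting with $p_*$. Then $Pg\Xi\ge0$ for all words of length at most $\ell+2$. Define the open convex sets
$$\mathcal Q=\{\Xi MP:\ M>0\},\qquad \mathcal O=W+\mathcal Q .$$

The inequality $Pg\Xi\ge0$ also holds for products $g$ of at most $\ell+2$ exponentials of matrices in $\mathcal O$. Indeed, iterate the variation of constants formula with respect to the $\mathcal Q$-parts. This expands $Pg\Xi$ in a convergent series of integrals of terms
$$(Pg_r\Xi)M_r(Pg_{r-1}\Xi)\cdots M_1(Pg_0\Xi),$$
where $M_j>0$ and each $g_j$ is a word of $\mathcal A$ of length at most $\ell+2$. We draw two consequences.

*Every matrix in $\mathcal O$ has a sink.* Otherwise a small perturbation $A\in\mathcal O$ has a complex pair of eigenvalues whose real part exceeds the third eigenvalue. Then $e^{tA}/\|e^{tA}\|$ has limit points $R$ and $-R$ with $R\neq0$. Both $PR\Xi$ and $-PR\Xi$ are non-negative, which is impossible.

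*If $A^\pm\in\mathcal O$ and $g$ is a product of at most $\ell$ exponentials from $\mathcal O$, then $w(A^+)gv(A^-)\ne0$.* To see this, let $t\to\infty$ in $e^{tA^+}ge^{tA^-}$. We obtain
$$\big(w(A^+)gv(A^-)\big)\;Pv(A^+)w(A^-)\Xi\ge0 .$$
The matrix factor is non-zero. If the scalar factor vanished, small conjugations of $A^-$ would give it either sign, while a non-zero entry of the matrix factor kept its sign. This would violate the inequality.

Now fix $Q\in\mathcal Q$. The matrix $P\Xi$ is non-negative and invertible, so it has no zero row or column. Hence $p_*Qx_*>0$, and $\Xi^{-1}Q'\Xi>0$ for every $Q'\in\mathcal Q$. Differentiating $p_*e^{tA_k}x_*\ge0$ at $t=0$ gives $p_*A_kx_*\ge0$.

By irreducibility, there is $s_0>0$ such that $(A_k+sQ)_{k\le N}$ has no invariant cone for $0\le s\le s_0$. Put
$$x_\delta=\Xi(1,\delta,\delta)^T,\qquad p_\delta=(1,\delta,\delta)P .$$
Then $x_\delta p_\delta\in\mathcal Q$, and $0<p_\delta x_\delta\to0$ as $\delta\downarrow0$. Fix $\delta>0$ so small that
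$$pQx>0,\qquad p(A_k+s_0Q)x>0\quad(k\le N)\tag{9}$$
whenever $|x-x_\delta|^2\le p_\delta x_\delta$ and $|p-p_\delta|^2\le p_\delta x_\delta$.

Consider the irreducible tuples
$$(A_1+sQ,\ \dots,\ A_N+sQ,\ Q,\ x_\delta p_\delta),\qquad s\ge0 .$$
For large $s$ they preserve the cone $\Xi\,\mathbb R^3_+$. Let $s$ be the least value for which an invariant cone exists. Then $s>s_0$, the tuple is critical, and its convex hull lies in $\mathcal O$. The two consequences above exclude alternatives (a) and (b).

So (c) holds for some cone $K$. By Lemma 3(1), its section $D$ has no edges, and at each point of $\partial D$ some field of the tuple is tangent and non-zero.

The matrix $x_\delta p_\delta$ has a sink. After changing the sign of $K$, we may therefore assume $x_\delta\in K$ and $p_\delta\in K^*$. Euclidean projection onto $K$ gives the Moreau decomposition
$$x_\delta-p_\delta^T=x-p^T,\qquad x\in K,\quad p\in K^*,\quad px=0 .$$
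It follows that
$$|x-x_\delta|^2=|p-p_\delta|^2=(p-p_\delta)(x-x_\delta)\le p_\delta x_\delta .$$
By (9), $(x,p)$ is a boundary flag at which only the field of $x_\delta p_\delta$ can be tangent. That field is then tangent and non-zero. This means that $px_\delta=0$ and that $x_\delta$ is not parallel to $x$. So $D$ has an edge, a contradiction. ∎

**Theorem A.** *A tuple of $N$ real $3\times3$ matrices is complete if and only if it satisfies DC1, DC2 and DC3. In particular, if $n=3$ and $U$ is the non-empty interior of a convex polyhedron generated by $N$ points and rays, these conditions are necessary and sufficient for the controllability of $\Sigma^{pr}$.*

*Proof.* Sufficiency is Lemma 2. Let $\mathcal A$ be complete. By Lemma 1 it satisfies DC1, is irreducible, and has no invariant cone. The same holds for $-\mathcal A$, so it is enough to prove DC2. Suppose DC2 fails.

Let $\mathcal S_m$ be the closure of the set of positive multiples of words of length at most $m$. Note that $\mathcal S_m\mathcal S_{m'}\subset\mathcal S_{m+m'}$.

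**First step.** *Every rank-one matrix $xp\in\mathcal S_L$ has $px\ge0$.*

Otherwise, by approximation, some chronological product of length at most $L$ is proximal with a negative leading eigenvalue. It is non-triangular, since triangular products have positive eigenvalues.

Multiply all its letters by $t\in(0,1]$. The resulting products are still non-triangular, so they are all proximal. Their leading eigenvalue is real, continuous and non-zero, and therefore stays negative. But the products tend to the identity as $t\to0$.

**Second step.** *If $x_1p_1\in\mathcal S_{m_1}$ and $x_2p_2\in\mathcal S_{m_2}$ have rank one, and $m_1+m_2\le9N^3+2$, then $p_2x_1\ne0$.*

Suppose $p_2x_1=0$. Choose a word $h$ of length at most $2$ with $c=p_1hx_2\ne0$. Lemma 7 gives a word $g$ with $cp_2gx_1<0$. The rank-one matrix $(x_1p_1)h(x_2p_2)g$ has negative trace. It belongs to $\mathcal S_L$, because
$$9N^3+9(N+2)^3+10\le L .$$
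This contradicts the first step. In particular, $\mathcal S_1$ contains no nilpotent of rank one.

**Third step.** *Every $A\in W^\circ$ has a sink.*

If $A$ has a non-real eigenvalue of maximal real part, then $e^A$ satisfies DC2. If $A$ is scalar, then for small $\varepsilon>0$ DC2 is satisfied by the scalar product
$$e^{A-\varepsilon A_1}\cdots e^{A-\varepsilon A_N}\,e^{A+\varepsilon A_N}\cdots e^{A+\varepsilon A_1}.$$
If the spectrum is real and the largest eigenvalue has a non-trivial Jordan block, then $e^{tA}/\|e^{tA}\|$ tends to a nilpotent of rank one. All these cases are excluded.

It remains to exclude the case where, up to conjugation, positive scaling and addition of a scalar, $A=\operatorname{diag}(0,0,-1)$. Write matrices in the span of $\mathcal A$ as $B=\left(\begin{smallmatrix}H&b\\c&a\end{smallmatrix}\right)$. The matrix $A+\varepsilon B$ is an admissible letter for small $\varepsilon$. For $t>0$, reduction to the spectral subspace of the two small eigenvalues gives
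$$\lim_{\varepsilon\downarrow0}e^{(t/\varepsilon)(A+\varepsilon B)}=e^{tH}\oplus0\ \in\mathcal S_1 .$$

The block $H$ cannot have non-real eigenvalues, for then $A+\varepsilon B$ would have a dominant complex pair. If it has distinct real eigenvalues, using $\pm B$ puts both spectral projectors in $\mathcal S_1$, contrary to the second step. If it is a Jordan block, $\mathcal S_1$ contains a nilpotent of rank one. So $H$ is scalar for every $B$.

Subtract this scalar from $B$. The same reduction, taken to second order, gives
$$\lim_{\varepsilon\downarrow0}e^{(t/\varepsilon^2)(A+\varepsilon B)}=e^{t\,bc}\oplus0\ \in\mathcal S_1 .$$
By irreducibility, the linear maps $B\mapsto b$ and $B\mapsto c$ both have rank two. The set where $b\ne0$ and $c\ne0$ is therefore connected and dense in the span of $\mathcal A$.

On this set $cb\neq0$, since otherwise $bc\oplus0$ would be a nilpotent of rank one in $\mathcal S_1$. So $cb$ has constant sign there. Letting $t\to\infty$ gives a rank-one element of $\mathcal S_1$ with image $\mathbb Rb$ if the sign is positive, and with image $\ker c$ if it is negative.

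In either case these images are dense among the lines of the first coordinate plane. Since $\mathcal S_1$ is closed, every such line is the image of a rank-one element of $\mathcal S_1$. One of these lines lies in the kernel of a given such element. This contradicts the second step.

**Fourth step.** Put $A_0=\sum A_k$, and consider the tuples $(A_k+sA_0)_{k\le N}$ for $s\ge0$. They have the same span as $\mathcal A$, so they are irreducible.

Since $A_0$ has a sink, its field points strictly into a suitable quadratic cone around $v(A_0)$. This cone is invariant for large $s$. Let $s$ be the least value for which an invariant cone exists. Then $s>0$, the tuple is critical, and its convex hull lies in $W^\circ$.

Apply Lemma 6. The third step excludes (a). The second step, applied to $g\,v(A^-)w(A^-)$ and $v(A^+)w(A^+)$, excludes (b). So (c) holds, and its word is a chronological product of $\mathcal A$ satisfying DC2. This contradiction proves the theorem. ∎

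If the matrices generate $\mathfrak{sl}(3,\mathbb R)$, the proof of Lemma 1 shows that DC2 and DC3 also characterize controllability on $\mathbb R^3\setminus0$ and on $SL(3,\mathbb R)$.

## 6. Complete subsystems. Length of products and decidability

**Theorem B.** *For every sufficiently large $N$ there is a bilinear system in $\mathbb R^3$ with four inputs, with $U$ the interior of a polytope with $N$ vertices, such that $\Sigma^{pr}$ is controllable and every chronological product of length less than $N/4$ is proximal.*

*Proof.* Let $R_\theta=e^{\theta J}$ be the rotation through $\theta$ about $e_3$. For $0\le\varepsilon\le1$ put
$$x_\theta=(\cos\theta,\sin\theta,1)^T,\qquad p_\theta=(-\cos\theta,-\sin\theta,1),\qquad A_\varepsilon(\theta)=J+x_\theta p_\theta-\varepsilon e_3e_3^T .$$
This matrix is affine in $u=(\cos\theta,\sin\theta,\cos2\theta,\sin2\theta)$. Let $\mathcal A_{N,\varepsilon}$ be the tuple given by $\theta_k=2\pi k/N$, with $N\ge5$.

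The mean of this tuple is $J+\operatorname{diag}(-\frac12,-\frac12,1-\varepsilon)$. Neither its invariant line nor its invariant plane is preserved by $A_\varepsilon(\theta)$, so the tuple is irreducible. The spectrum of the mean rules out the algebras $\mathfrak{so}(3)$ and $\mathfrak{so}(2,1)$, which gives DC1. It also rules out an invariant cone for $-\mathcal A_{N,\varepsilon}$. So the tuple is complete exactly when it has no invariant cone.

Consider first the whole family $\{A_\varepsilon(\theta)\}$. The control $\theta=t$ has transition matrix $R_te^{tM}$, where $M=x_0p_0-\varepsilon e_3e_3^T$. For $\varepsilon>0$ we have $e^{tM}\to e_2e_2^T$. Both $\pm e_2e_2^T$ are then limits of transition matrices, so there is no invariant cone.

For $\varepsilon=0$ the circular cone $K_0$ spanned by the $x_\theta$ is invariant, since
$$p_\varphi A_0(\theta)x_\varphi=(1-\cos(\varphi-\theta))^2 .$$
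At $x_\varphi$, the only tangent element of the convex hull of the family is $A_0(\varphi)$, and its field is non-zero there. So $K_0$ has no rest pairs.

Moreover, $e^{tM}=\mathrm{Id}+tx_0p_0$ when $\varepsilon=0$. By rotational symmetry, every invariant cone is preserved by all the matrices $x_\theta p_\varphi$. It therefore equals $\pm K_0$.

Let $\varepsilon_N$ be the largest $\varepsilon\in[0,1]$ for which $\mathcal A_{N,\varepsilon}$ has an invariant cone. Such a cone may be taken to contain $e_3$, the sink of the mean. Intersecting its rotations gives an invariant cone $K_N$ preserved by $R_{2\pi/N}$. By taking limits, $\varepsilon_N\to0$ and $K_N\to K_0$.

Fix a large $N$. Then $K_N$ has no rest pairs. At each of its boundary flags, $pA_{\varepsilon_N}(\theta)x$ is a trigonometric polynomial in $\theta$ of degree exactly two. So at most four generators are tangent there.

Let $m$ be the largest integer less than $N/4$. Suppose that for a sequence $\varepsilon\downarrow\varepsilon_N$ there are non-proximal chronological products of length at most $m$. Repeat their controls periodically.

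For each of these controls and each $T>0$, the transition matrix over some interval of length $T$ fails to map $K_N\setminus0$ into $\operatorname{int}K_N$. Otherwise, by periodicity and compactness, the inclusion would hold for all lengths near $T$, and hence for all large lengths. A power of the product would then be proximal.

Let $\varepsilon\downarrow\varepsilon_N$ and then $T\to\infty$. We obtain a boundary trajectory of $K_N$ on $[0,\infty)$ whose control lies in the convex hull of $m$ matrices $X_1,\dots,X_m\in\operatorname{co}\mathcal A_{N,\varepsilon_N}$. By Lemma 4 its angle is unbounded. By Lemma 3(1), some $X_j$ is tangent at each boundary point.

Take the $N$ rotations of one boundary point. By symmetry, each generator is tangent at no more than four of them. The same is true of each $X_j$, since it is tangent only where every generator occurring in it is tangent. Hence $4m\ge N$, a contradiction.

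So any $\varepsilon$ slightly larger than $\varepsilon_N$ gives the required system. ∎

Let $\mathcal R$ be the ordered real field with $\exp$ and with $\sin$ and $\cos$ restricted to $[0,1]$. It is o-minimal [DM], so its definable sets have finitely many connected components. By work of Macintyre and Wilkie, its first-order theory is decidable if Schanuel's conjecture holds; see [MW] and, for the restricted trigonometric functions, [Ma].

**Theorem C.** *The set of complete $N$-tuples of real $3\times3$ matrices is definable in $\mathcal R$. For $N\ge2$ it is not semialgebraic. If Schanuel's conjecture holds, completeness of tuples with real algebraic entries is decidable.*

*Proof.* By the real Jordan form, $X\mapsto e^X$ is definable on matrices whose eigenvalues have imaginary parts in $[-3\pi,3\pi]$. Consider the following condition.

$(*)$ There are $m\le L$, matrices $X_1,\dots,X_m\in W^\circ$ which are not simultaneously triangularizable over $\mathbb R$, and numbers $t_j\ge1$, $\beta_j\ge0$, such that the eigenvalues of each $t_jX_j$ have imaginary parts in $[-3\pi,3\pi]$ and
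$$(e^{X_m}+\beta_me^{t_mX_m})\cdots(e^{X_1}+\beta_1e^{t_1X_1})$$
is not proximal.

This is a first-order condition, constructed effectively from $N$. Condition DC1 is semialgebraic. Under DC1, expanding the product and using Lemma 2 shows that $(*)$ excludes an invariant cone.

Conversely, let $\mathcal A$ be complete, and take a product satisfying DC2. If one of its letters has a complex pair of maximal real part, a small multiple of that letter alone gives $(*)$.

Otherwise, consider a letter $X$ with eigenvalues $\lambda$ and $a\pm i\omega$, where $a<\lambda$ and $\omega>2\pi$. Write $X=X'+2\pi kX/\omega$, where $k$ is a positive integer and $X'$ is a positive multiple of $X$ with frequency in $(0,2\pi]$. Comparing the scalar actions on the eigenline and on the invariant plane gives
$$e^{2\pi kX/\omega}=\alpha\,(\mathrm{Id}+\beta e^{\pi X/\omega})$$
for some $\alpha>0$ and $\beta\ge0$. So $e^X$ is a positive multiple of $e^{X'}+\beta e^{X'+\pi X/\omega}$. Treating each such letter in this way gives $(*)$.

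By Lemma 1, completeness is equivalent to DC1 together with $(*)$ for $\mathcal A$ and for $-\mathcal A$. This proves definability and conditional decidability.

Finally, for $\mu,\eta>0$ take
$$A_1=(1,0,1)^T(\eta,0,1),\qquad A_2=J+\mu e_3e_3^T .$$
As in the proof of Theorem B, this pair satisfies DC1 and its negative has no invariant cone.

Up to sign, a cone invariant for $A_1$ contains $(1,0,1)^T$ and lies in the half-space $\eta x^1+x^3\ge0$. Conversely, every such cone is invariant for $A_1$. So the pair has an invariant cone exactly when the forward $A_2$-orbit of $(1,0,1)^T$ stays in this half-space. This means that $\eta\cos t+e^{\mu t}\ge0$ for all $t\ge0$.

Minimizing $e^{-\mu t}\cos t$, we find that the pair is complete if and only if
$$\eta>\sqrt{1+\mu^2}\;e^{\mu(\pi-\arctan\mu)} .$$
The right side grows exponentially in $\mu$, so it is not semialgebraic. Repeating a matrix gives the assertion for every $N\geq2$. ∎
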